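# Second-Order Safety Corrections for Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that is unsure of its dynamics needs a tractable lower bound on its probability of getting home. Moldovan and Abbeel (2012) obtain one by planning in the mean MDP and charging each step the expected total variation distance between the true and mean transitions. We show that seven times the expected *squared* Hellinger distance suffices, for arbitrarily correlated beliefs and history-dependent policies. This correction belongs to a one-parameter family whose limits are their theorem and the variational Bayes correction. It is optimal up to a constant factor for every transition with boundedly many outcomes, and no rule that is as good on two-outcome transitions gains more than a constant factor anywhere. For independent transitions and stationary policies we determine the smallest valid correction exactly. For Dirichlet beliefs with total count $n$ it is at most $1/(4n)$, whatever the number of successors, and the constant is sharp.

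## 1. Introduction

A hiker who is slightly unsure about the grip of her boots does not treat every step as a gamble. The grip may be a little worse than she thinks or a little better, and to first order the two possibilities cancel. A bridge that may have been washed away is different, and she should count that risk in full. A safety certificate should handle both kinds of doubt, even when the same storm is responsible for both.

Moldovan and Abbeel (2012) call a policy safe if the agent can return home with a prescribed probability under its belief. Since imposing this constraint is NP-hard, their algorithm imposes a lower bound, given by their Theorem 2. That bound counts every doubt in full: a transition probability known to within $\eta$ costs order $\eta$ at each visit.

Our main contribution, Theorem 2 below, strengthens their bound under the same boundedness assumption. For probabilities away from zero and one, the cost falls to order $\eta^2$. Our second contribution, Theorem 1, is a set of lower bounds that match up to constants. Our third, Theorem 4, is the exactly optimal correction for independent beliefs. The planning algorithm is unchanged apart from its rewards.

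First-order corrections go back to the simulation lemma (Kearns & Singh, 2002). They are used in offline learning (Yu et al., 2020), and Lobel and Parr (2024) give the tight bound for two fixed models. Chain rules for the Hellinger distance (Jayram, 2009; Foster et al., 2021) also compare fixed models, and yield the *square root* of our error bound. Averaging over the belief is what removes the root.

The closest second-order bound comes from variational Bayes, where Jensen's inequality replaces each transition probability by its geometric mean (Beal, 2003; Furmston & Barber, 2010). Our proof builds on that idea. The variational bound itself discards any transition that might be impossible, however unlikely this is, and we show that it cannot simply be mixed with the first-order bound.

For independent transitions, Mannor et al. (2007) and Delage and Mannor (2007) give second-order approximations, and Kolter and Ng (2009) use a bonus of order $1/n$ multiplied by the squared horizon. Horizon-free first-order perturbation bounds appear in O'Cinneide (1993) and Thiede et al. (2015). Bordais and Raskin (2026) approximate the optimal value under finitely supported beliefs to any precision, using polynomial or exponential space. Our aim is instead a certificate that costs about as much as planning in a known MDP.

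## 2. Notation and Assumptions

State and action sets are finite. A belief $\beta$ is a joint law for the transition measure $P$ and the rewards $R$, with means $p$ and $r$. Missing transition mass goes to an absorbing end state with zero reward. We count this state among the successors, so each *row* $P_{s,a}$ sums to one. The law of that row is $\mu_{s,a}$.

We write $E^P_{s,\pi}$ and $\Pr^P_{s,\pi}$ for expectation and probability in a given model, and $V=\sum_t R_{S_t,A_t}$. Policies may be randomized and history-dependent unless stated otherwise.

For a random probability vector $q$ with law $\mu$ and mean $p$, omit the outcomes with $p_j=0$ and define

$$
\tau(\mu)=\sum_j E(p_j-q_j)^+,\qquad
H(\mu)=\tfrac12\sum_j E\big(\sqrt{q_j}-\sqrt{p_j}\big)^2,\qquad
J(\mu)=1-\sum_j \exp E\log q_j .
$$

These are the expected total variation distance, the expected squared Hellinger distance, and the mass lost by taking geometric means. We always have $H\le\tau$.

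Let $\nu_\eta$ be the law of a two-outcome row whose first entry is $(1\pm\eta)/2$, with a fair random sign. As $\eta\to0$,

$$\tau(\nu_\eta)=\eta/2,\qquad H(\nu_\eta)\sim\eta^2/8,\qquad J(\nu_\eta)\sim\eta^2/2 .$$

## 3. Problem Formulation

### 3.1 Safety Constraint

Following Moldovan and Abbeel, the agent leaves $s_0$ under a policy $\pi_o$ and is recalled at an independent time $T$ with $\Pr(T=t)=(1-\gamma)\gamma^t$. The policy is $\delta$-safe if some return policy $\pi_r$ satisfies

$$E_\beta E^P_{s_0,\pi_o}\Big[\Pr\nolimits^P_{S_T,\pi_r}(\text{reach }s_0)\Big]\ge\delta. \tag{1}$$

Their Theorem 2 states that, if all values lie in $[0,1]$ almost surely, then

$$E_\beta E^P_{s,\pi}[V]\ \ge\ E^p_{s,\pi}\sum_t\big(r_{S_t,A_t}-\tau(\mu_{S_t,A_t})\big). \tag{2}$$

### 3.2 Correction Rules

The right side of (2) is easy to optimize because the charge does not depend on the policy. We ask how small such a charge can be.

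A *rule* assigns a number $c(\mu)\ge0$ to each row law, and assigns zero to known rows. It is *valid* if

$$E_\beta\Pr\nolimits^P_{s,\pi}(B)\ \ge\ \Pr\nolimits^p_{s,\pi}(B)-E^p_{s,\pi}\sum_t c(\mu_{S_t,A_t}) \tag{3}$$

for every MDP, belief, starting state and stationary policy, where $B$ is the event of reaching an absorbing target. The rule $\tau$ is valid by (2). The rule $J$ is valid by Jensen's inequality applied to each path.

### 3.3 Counter-Examples

Three natural attempts to improve on $\tau$ fail. First, we could charge a multiple of $\tau^2$. But a move that is blocked with small probability $\epsilon$, and otherwise succeeds surely, has $H$ of order $\epsilon$ and $\tau^2$ of order $\epsilon^2$. Part (i) below rules this out.

Second, we could always charge $J$. This is valid, but the same move has $J=1$.

Third, we could charge $\min(\tau,J)$. Part (iii) with $\kappa=1$ shows that this is not valid. Improving any row requires conceding something on others, although the factor conceded can be arbitrarily close to one. All proofs are in the appendix.

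**Theorem 1.** *Let $c$ be a valid rule.*

*(i) Every law on $k\ge2$ outcomes has $c(\mu)\ge H(\mu)/(6(k-1))$.*

*(ii) If $c\le A H$ on all two-outcome laws, where $A\ge2$, then $c\ge H/(2A)$ on all laws.*

*(iii) If $c\le\kappa\tau$ on all laws, where $\kappa\ge1$, then $c\ge\tau-(\kappa-1)$ on all laws. If in addition $1<\kappa\le5/4$, then*

$$\liminf_{\eta\to0}\frac{c(\nu_\eta)}{\eta^2}\ge\frac1{10(\kappa-1)} .$$

## 4. Guaranteed Safe Exploration with Second-Order Corrections

Fix $\kappa>1$, and put $\kappa'=\kappa/(\kappa-1)$ and $K=\max(\kappa,3)$. Define

$$
\begin{aligned}
D_K(\mu)&=\sum_j\ \inf_{t\ge0}\ E\sup_{0<y\le K}\{t\log y-q_j(y-1)\},\\
c^\kappa(\mu)&=\min\{\kappa\,\tau(\mu),\ \kappa' D_K(\mu)\},\\
\rho^\kappa_{s,a}&=E_\beta\max_{1/\kappa\le y\le\kappa}\{r_{s,a}\log y-R_{s,a}(y-1)\}.
\end{aligned}
$$

The quantity $D_K$ is a truncated form of $J$. The term $\rho^\kappa$ accounts for uncertain or negative rewards, and will not appear in the safety constraint.

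**Theorem 2.** *Let $\beta$ be any belief under which, almost surely, $0\le E^P_{s,\pi}[V]\le1$ for all states and policies. Then for every $\kappa>1$, state $s$, policy $\pi$ and horizon $N$,*

$$E_\beta E^P_{s,\pi}[V]\ \ge\ E^p_{s,\pi}\sum_{t<N}\big(r_{S_t,A_t}-c^\kappa(\mu_{S_t,A_t})-\rho^\kappa_{S_t,A_t}\big). \tag{4}$$

*The transition correction satisfies*

$$c^\kappa\le\min\{\kappa\tau,\ \kappa'J\},\qquad c^5\le 7H. \tag{5}$$

*The reward correction is at most $2(\kappa-1)$, and is zero for known nonnegative rewards. For random nonnegative rewards, $\rho^5_{s,a}\le2.8\,E_\beta(\sqrt{R_{s,a}}-\sqrt{r_{s,a}})^2$.*

Since $N$ is arbitrary, (4) passes to the infinite sum whenever its right side converges. Letting $\kappa\downarrow1$ at fixed $N$ recovers (2). For known nonnegative rewards, letting $\kappa\to\infty$ recovers the rule $J$.

By Theorem 1(i) and (ii), the order of $H$ in (5) cannot be improved. The dependence on $\kappa$ is also of the right order: (5) gives $c^\kappa(\nu_\eta)\le(1+o(1))\kappa\eta^2/(2(\kappa-1))$, which matches Theorem 1(iii).

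For probabilities the bound is two-sided.

**Corollary 3.** *For every belief, policy, $\kappa>1$ and event $B$ concerning the trajectory,*

$$\Big|E_\beta\Pr\nolimits^P_{s,\pi}(B)-\Pr\nolimits^p_{s,\pi}(B)\Big|\le E^p_{s,\pi}\sum_t c^\kappa(\mu_{S_t,A_t}).$$

*In particular, $c^\kappa$ and $7H$ are valid rules.*

Independence allows a further saving. Define

$$c^*(\mu)=\sup_{0\le g\le e\le1}\operatorname{Cov}_\mu\Big(q\cdot e,\ \frac{q\cdot g}{q\cdot e}\Big),$$

where $g,e$ are vectors, the inequalities are entrywise, and $0/0=0$. Let $\lambda(\mu)$ be the least $\lambda\ge0$ such that $\operatorname{Var}_\mu(q\cdot f)\le\lambda\operatorname{Var}_{j\sim p}(f_j)$ for all vectors $f$.

**Theorem 4.** *Restrict attention to beliefs with independent rows.*

*(i) The rule $c^*$ is valid, and every valid rule satisfies $c\ge c^*$. Moreover, $c^*\le\lambda$.*

*(ii) Suppose each unknown row is Dirichlet, with parameters $\alpha_{s,a,j}>0$ on its possible successors and total $n_{s,a}$. For a policy with $m$ memory states, (3) holds with the charge $m/(4n_{s,a})$ on unknown rows. The target may depend on the memory. In particular $c^*\le1/(4n)$ for Dirichlet laws, and $1/4$ cannot be replaced by a smaller constant.*

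*(iii) For the beliefs in (ii), every stationary policy and every target,*

$$\Big|E_\beta\Pr\nolimits^P_{s,\pi}(B)-\Pr\nolimits^p_{s,\pi}(B)\Big|\le\sum_{(s',a)\ \mathrm{unknown}}\frac1{4\min_j\alpha_{s',a,j}},$$

*however many times the rows are visited.*

To impose (1), regard the outbound policy, the recall and the return policy as a single policy. It tags each action with the current phase and stops when it has returned home. Corollary 3 applies to the event of a successful return, with $c_{s,a}=c^\kappa(\mu_{s,a})$. For independent Dirichlet rows and stationary $\pi_o,\pi_r$, the phase is the only memory, so Theorem 4 permits $c_{s,a}=1/(2n_{s,a})$. The procedure of Moldovan and Abbeel then reads as follows.

**Step one:** in the mean MDP, maximize over $\pi_r$

$$v_s=\Pr\nolimits^p_{s,\pi_r}(\text{reach }s_0)-E^p_{s,\pi_r}\sum_{t\text{ before reaching }s_0}c_{S_t,A_t}.$$

Allowing the agent to give up at no charge keeps these values in $[0,1]$.

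**Step two:** maximize the exploration objective subject to

$$E^{\gamma p}_{s_0,\pi_o}\sum_t\big((1-\gamma)v_{S_t}-\gamma c_{S_t,A_t}\big)\ge\delta. \tag{6}$$

The left side of (6) is the return probability in the mean MDP minus the total expected charge. Every feasible policy is therefore $\delta$-safe. The second step is a constrained MDP, solvable by linear programming (Altman, 1999).

Corollary 3 also limits how conservative the procedure is. With $\kappa=5$, the certificate for a pair $(\pi_o,\pi_r)$ falls short of its true safety by at most $14\,E^p\sum_tH(\mu_{S_t,A_t})$.

## 5. Examples

The following comparisons are calculations rather than simulations.

### 5.1 Uncertain Footing

Suppose a move succeeds with probability $(1+X)/2$. Here $X$ has a fair random sign, $|X|=1$ with probability $\eta^2$, and $|X|=\eta$ otherwise. Different moves may be arbitrarily correlated. Then

$$\tau=\tfrac12E|X|\ge\eta/2,\qquad J=1,\qquad H\le\tfrac12EX^2\le\eta^2 .$$

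If the mean MDP leaves a safety margin $\epsilon<1$, the bounds allow the following numbers of such moves.

| Bound | Moves allowed |
|---|---|
| Variational rule $J$ | none |
| Moldovan and Abbeel | at most $2\epsilon/\eta$ |
| Hellinger chain rule | order $\epsilon^2/\eta^2$ |
| Corollary 3 | at least $\lfloor\epsilon/(7\eta^2)\rfloor$ |

### 5.2 Dirichlet Counts

Take independent Dirichlet rows with $k$ equal parameters $n/k$, where $n/k$ is large. Then $\tau$ has order $\sqrt{k/n}$ and $J\sim(k-1)/(2n)$. Theorem 4 charges a stationary policy only $1/(4n)$. For $k=20$ and $n=1000$, the three charges are about $0.055$, $0.0095$ and $0.00025$. By the proof of Theorem 1(i), a factor of order $k$ is the most that independence can save over $H$.

## 6. Discussion

Corollary 3 applies to any event, so it also certifies returning before a deadline or avoiding a set of states. One can solve (6) for several values of $\kappa$, including the limit (2), and keep the best solution. The resulting exploration objective is never worse than the one obtained from (2).

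Two limitations remain. We do not claim that the constant $7$ is sharp. Also, when every model in the belief is deterministic, as in the terrain experiments of Moldovan and Abbeel, we have $H\ge\tau/2$ and there is no gain in order. Theorem 1(i) shows that no valid rule gains more than a constant factor on their two-outcome rows.

## Appendix

### Proof of Theorem 1

**Lemma 5.** *If a rule satisfies (3) for all beliefs with a single unknown row, then $c\ge c^*$.*

*Proof.* Fix $0\le g\le e\le1$. We may assume $p\cdot e>0$, since otherwise the covariance is zero. Give the starting state the row $q\sim\mu$. From successor $j$, move to the target with probability $g_j$, to a sink with probability $e_j-g_j$, and back to the start otherwise.

The true success probability is $Q=(q\cdot g)/(q\cdot e)$. The mean MDP succeeds with probability $(p\cdot g)/(p\cdot e)$ and uses the row $1/(p\cdot e)$ times in expectation. Since $E[(q\cdot e)Q]=p\cdot g$,

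$$\frac{p\cdot g}{p\cdot e}-EQ=\frac{\operatorname{Cov}(q\cdot e,Q)}{p\cdot e}. \tag{7}$$

Thus (3) forces $c(\mu)\ge\operatorname{Cov}(q\cdot e,Q)$. ∎

Put $\Delta_j=E[(q_j-p_j)^2/(q_j+p_j)]$, and note that $2H\le\sum_j\Delta_j$.

**Part (i).** Suppose $p_j\le1/2$. Take $e_j=g_j=1$, and take $e_i=p_j$ and $g_i=0$ for $i\ne j$. Then $q\cdot e=p_j+(1-p_j)q_j\le p_j+q_j$, and

$$Q-\frac{p\cdot g}{p\cdot e}=\frac{q_j-p_j}{(2-p_j)\,(q\cdot e)}.$$

Lemma 5 gives

$$c(\mu)\ge\frac{1-p_j}{2-p_j}\,E\frac{(q_j-p_j)^2}{q\cdot e}\ge\frac{\Delta_j}3 .$$

At most one outcome, say the first, has mean above $1/2$. In that case $q_1+p_1\ge1/2$ and $\sum_{j>1}(q_j+p_j)\le3/2$. Cauchy–Schwarz applied to $p_1-q_1=\sum_{j>1}(q_j-p_j)$ then gives $\Delta_1\le3\sum_{j>1}\Delta_j$. Whether or not there is such an outcome, $2H\le12(k-1)c(\mu)$.

**Part (ii).** Start with a row $q\sim\mu$, and put $f_j=(q_j-p_j)/(q_j+p_j)$. From successor $j$, move to the target with probability

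$$\Theta_j=\tfrac12(1-f_j/A)\in[\tfrac14,\tfrac34],$$

and otherwise to a sink. The mean MDP overestimates success by

$$-\sum_j\operatorname{Cov}(q_j,\Theta_j)=\frac1{2A}\sum_j\Delta_j .$$

Both entries of the row at $j$ are at least $1/4$, so that row has $H\le\operatorname{Var}\Theta_j\le Ef_j^2/(4A^2)$. Since $p_jEf_j^2\le\Delta_j$, the expected charge at the second step is at most $\sum_j\Delta_j/(4A)$. Validity requires

$$c(\mu)\ge\frac1{4A}\sum_j\Delta_j\ge\frac{H(\mu)}{2A}.$$

**Part (iii).** For an event $F$ under the belief, build a *trap* as follows. Let $I$ be an independent uniform element of $\{1,\dots,M\}$. The entry row is a point mass at $I$ on $F$, and is uniform on the $M$ outcomes off $F$. Outcome $i$ leads to a sink if $F$ holds and $I=i$, and to the target otherwise.

The trap fails exactly on $F$. In the mean MDP it succeeds with probability at least $1-1/M$, and its expected charge is at most $\kappa(\beta(F)+2/M)$. Its corrected value is therefore at least $1-\kappa\beta(F)-o(1)$ as $M\to\infty$.

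For the first claim, follow outcome $j$ of a row $q\sim\mu$ by a trap for $F_j=\{q_j>p_j\}$. Put $z=\sum_jp_j\beta(F_j)\le1$. The true success probability is $1-z-\tau(\mu)$, so (3) gives

$$1-z-\tau(\mu)\ge1-\kappa z-c(\mu).$$

Hence $c(\mu)\ge\tau(\mu)-(\kappa-1)$.

For the second claim, let $\omega$ be a fair random sign. Run a walk from $0$ on $\{-b,\dots,b\}$ that steps up with probability $(1+\eta\omega)/2$ at every interior state. At $\pm b$ attach a trap for $\{\omega=\pm1\}$. By the gambler's ruin formula, the true success probability is $\frac12\big(1-\tanh(b\operatorname{artanh}\eta)\big)$. In the mean MDP the walk takes $b^2$ steps in expectation. Writing $\epsilon=\kappa-1$, we get

$$b^2c(\nu_\eta)\ge\tfrac12\big(\tanh(b\operatorname{artanh}\eta)-\epsilon\big).$$

Let $\eta\to0$ with $b=\lceil2\epsilon/\eta\rceil$. Using $\tanh x\ge x-x^3/3$ and $\epsilon\le1/4$,

$$\liminf_{\eta\to0}\frac{c(\nu_\eta)}{\eta^2}\ge\frac{\tanh2\epsilon-\epsilon}{8\epsilon^2}\ge\frac5{48\epsilon}\ge\frac1{10\epsilon}.\qquad∎$$

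### Proof of Theorem 2

Moldovan and Abbeel propagate the mean of the value through the Bellman equation. We propagate a shifted geometric mean. Let $d=1/(\kappa-1)$, so that $1+d=\kappa'$ and $(1+d)/d=\kappa$. For a random variable $X\in[0,1]$, put

$$\Gamma(X)=\exp E\log(X+d)-d .$$

Then $0\le\Gamma(X)\le EX$, and $\Gamma$ fixes constants.

The functional $\Gamma$ is also concave. Given convex weights $\pi_a$, put $x_a=\Gamma(X_a)+d$ and $x=\sum_a\pi_ax_a$. Concavity of the logarithm gives

$$\log\frac{\sum_a\pi_a(X_a+d)}{x}\ge\sum_a\frac{\pi_ax_a}{x}\log\frac{X_a+d}{x_a},$$

and the right side has mean zero.

**Lemma 6.** *Let $q\sim\mu$, $R$ and $V_1,\dots,V_k$ have any joint law such that every $V_j$ and $Q=R+\sum_jq_jV_j$ lie in $[0,1]$. Let $r=ER$, and let $\rho^\kappa$ be the reward correction of $R$. Then*

$$\Gamma(Q)\ge r+\sum_jp_j\Gamma(V_j)-c^\kappa(\mu)-\rho^\kappa .$$

*Proof.* Put $w=\Gamma(Q)+d$ and $w_j=\Gamma(V_j)+d$, and define

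$$Y=\frac{w}{Q+d},\qquad Y_j=\frac{Y\,(V_j+d)}{w_j}.$$

These variables satisfy

$$E\log Y=E\log Y_j=0,\qquad \frac1\kappa\le Y\le\kappa,\qquad w_j\le\kappa',\qquad w_jY_j\le K\kappa'. \tag{8}$$

Since $q$ sums to one, $w=Y(Q+d)=RY+\sum_jq_jw_jY_j$. Taking expectations,

$$r+\sum_jp_j\Gamma(V_j)-\Gamma(Q)=E[-R(Y-1)]+Z,\qquad Z:=-\sum_jw_jE[q_j(Y_j-1)].$$

Adding $rE\log Y=0$ shows that the first term is at most $\rho^\kappa$. It remains to bound $Z$ in two ways.

*First bound.* Jensen's inequality and (8) give $EY_j\ge1$. Using this and then $Eq_j=p_j$,

$$Z\le\sum_jw_jE[(p_j-q_j)(Y_j-1)]=E\Big[Y\sum_j(p_j-q_j)V_j\Big]\le\kappa\,\tau(\mu).$$

*Second bound.* Fix any numbers $t_j\ge0$, and put

$$\phi_j(y)=t_j\log y-q_j(y-1),\qquad M_j=\sup_{0<y\le K}\phi_j(y)\ge0 .$$

By (8), $Z=\sum_jE[w_j\phi_j(Y_j)]$. We claim that $w_j\phi_j(Y_j)\le\kappa'M_j$ pointwise. This is immediate if $Y_j\le K$ or $\phi_j(Y_j)\le0$. In the remaining case, note that

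$$\frac{\phi_j(y)}y=t_j\frac{\log y}y-q_j+\frac{q_j}y$$

is nonincreasing for $y\ge3$. Hence

$$w_j\phi_j(Y_j)\le K\kappa'\,\frac{\phi_j(Y_j)}{Y_j}\le\kappa'\phi_j(K)\le\kappa'M_j .$$

Taking expectations and optimizing over the $t_j$ gives $Z\le\kappa'D_K(\mu)$. ∎

**Proof of (4).** For a history $h$ ending in a state $s'$, let $V_h$ be the value, in the model $(P,R)$, of starting at $s'$ and using the continuation of $\pi$ after $h$. Let $Q_{h,a}$ be the corresponding value when the first action is $a$. We regard these as random variables under $\beta$ itself, without conditioning on $h$. They lie in $[0,1]$ and satisfy

$$V_h=\sum_a\pi(a\mid h)\,Q_{h,a},\qquad Q_{h,a}=R_{s',a}+\sum_jP_{s',a,j}V_{haj}.$$

Concavity of $\Gamma$ and Lemma 6 yield

$$\Gamma(V_h)\ge\sum_a\pi(a\mid h)\Big(r_{s',a}-c^\kappa(\mu_{s',a})-\rho^\kappa_{s',a}+\sum_jp_{s',a,j}\Gamma(V_{haj})\Big). \tag{9}$$

Iterate (9) $N$ times. Then use $\Gamma\ge0$ at the final histories and $\Gamma\le E_\beta$ at the initial one.

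**Proof of (5).** Choose $t_j=\exp E\log q_j$. If $t_j>0$, the supremum of $\phi_j$ over all $y>0$ is $t_j\log(t_j/q_j)-t_j+q_j$, whose mean is $p_j-t_j$. If $t_j=0$, the supremum is $q_j$, whose mean is again $p_j-t_j$. Thus $D_K\le J$.

For the Hellinger bound, put $b=2.8$. We claim that

$$u\log y-U(y-1)\le b\big(\sqrt u-\sqrt U\big)^2\qquad(u,U\ge0,\ 0<y\le5). \tag{10}$$

The right side minus the left is

$$(b-\log y)\,u-2b\sqrt{uU}+(b+y-1)\,U .$$

This quadratic form in $(\sqrt u,\sqrt U)$ is nonnegative provided that

$$F(y):=b-\log y-\frac{b^2}{b+y-1}\ge0 .$$

The derivative $F'$ has the sign of $-(y-1)\big(y-(b-1)^2\big)$. So $F$ decreases on $(0,1]$, increases on $[1,3.24]$ and decreases afterwards. Since $F(1)=0$ and $F(5)>2.8-1.61-1.16>0$, inequality (10) follows.

Taking $t_j=p_j$ now gives $D_5\le5.6H$, and therefore $c^5\le\frac54\cdot5.6H=7H$.

**The reward correction.** The Bellman equation forces $|R_{s,a}|\le1$, so $\rho^\kappa\le2(\kappa-1)$. If $R=r\ge0$, the maximum of $r(\log y-y+1)$ is zero. For random $R\ge0$, apply (10). ∎

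### Proof of Corollary 3

Suppose first that $B$ depends only on the first $N$ steps. Let $V_h$ be the probability, in the model $P$, that continuing from $h$ produces a trajectory in $B$. Then (9) holds with zero rewards. At depth $N$, the variable $V_h$ is the constant $1_B(h)$. Iterating (9) proves (3) for $B$, with $c=c^\kappa$.

Any event can be approximated by such events in the sum of the two measures $E_\beta\Pr^P_{s,\pi}$ and $\Pr^p_{s,\pi}$. The inequality therefore holds for every $B$. Applying it to the complement of $B$ gives the other side. ∎

### Proof of Theorem 4

View the process as a Markov chain whose nodes are states and state-action pairs, with an absorbing target. Let $V(y)$ be the success probability from node $y$, and put $v=E_\beta V$. At a node $x$ with row $q$ and successors $x_j$,

$$v(x)=\sum_jp_jv(x_j)+C_x,\qquad C_x:=\sum_jE[(q_j-p_j)V(x_j)].$$

If $C_x\ge-c_x$ at every such node, iteration proves (3) with charges $c_x$, because $v\ge0$ and $v=1$ at the target.

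Fix all rows except the one at $x$. From a node $y$, let $g(y)$ be the probability of reaching the target before $x$, and let $h(y)$ be the probability of reaching $x$. Neither depends on $q$. With $g_j=g(x_j)$ and $e_j=1-h(x_j)$, we have $0\le g_j\le e_j\le1$ and

$$V(y)=g(y)+h(y)\,Q,\qquad Q=V(x)=\frac{q\cdot g}{q\cdot e}. \tag{11}$$

If $q\cdot e=0$, the chain returns to $x$ forever and $Q=0$, in agreement with our convention.

**Part (i).** Condition on the other rows. By independence and (11),

$$E\Big[\sum_j(q_j-p_j)V(x_j)\ \Big|\ \text{other rows}\Big]=-\operatorname{Cov}_\mu(q\cdot e,Q)\ge-c^*(\mu).$$

This proves validity, and Lemma 5 proves minimality.

For the last claim, put $X=q\cdot e$ and $\bar e=p\cdot e$, and assume $\bar e>0$. Since $XQ=q\cdot g$,

$$\operatorname{Cov}(X,q\cdot g)-\bar e\operatorname{Cov}(X,Q)=E[(X-\bar e)^2Q]\ge0 .$$

Both $\operatorname{Var}_{j\sim p}(e_j)$ and $\operatorname{Var}_{j\sim p}(g_j)$ are at most $\bar e$. Cauchy–Schwarz gives $\operatorname{Cov}(X,q\cdot g)\le\lambda\bar e$, so $\operatorname{Cov}(X,Q)\le\lambda$.

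**Part (ii).** We use the classical Stein identity for the Gamma distribution. Write $q=G/\sum_iG_i$, where the $G_i$ are independent Gamma variables with shapes $\alpha_i$. Let $f$ be smooth on the positive orthant and homogeneous of degree zero, with $f$ and $q_j\partial_jf$ bounded. Integration by parts gives $E[(G_j-\alpha_j)f]=E[G_j\partial_jf]$. The sum $\sum_iG_i$ has mean $n$ and is independent of $q$, so

$$E[(q_j-p_j)f(q)]=\frac1n\,E[q_j\partial_jf(q)]. \tag{12}$$

Include the memory in the nodes of the chain, and perform memory updates at auxiliary nodes with known rows. A given row $q$ is then used at no more than $m$ nodes, which we index by $l$. Condition on all other rows.

Temporarily give each of these nodes its own vector of positive weights, normalized to form its row. The success probabilities are smooth in the weights, because the support is fixed. Apply (11) at node $l$, with quantities $g_l,e_l,h_l,Q_l$. When all the weight vectors equal $q$, the derivative of $V(y)$ with respect to the logarithm of the $j$th weight at node $l$ is $h_l(y)u_{l,j}$, where

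$$u_{l,j}=\frac{q_j\,(g_{l,j}-e_{l,j}Q_l)}{q\cdot e_l}.$$

We set $u_{l,j}=0$ if $e_l=0$. These numbers sum to zero over $j$. Since $e_{l,j}\ge g_{l,j}$,

$$\sum_ju_{l,j}^+\le Q_l(1-Q_l)\le\tfrac14 .$$

Apply (12) to $f=V(x_j)$, use the chain rule, and sum over $j$. As $0\le h_l\le1$,

$$|C_x|=\frac1n\Big|E\sum_l\sum_jh_l(x_j)\,u_{l,j}\Big|\le\frac m{4n}.$$

This proves the stated correction. Applied to the chain in Lemma 5, with $m=1$, it also gives

$$|\operatorname{Cov}(q\cdot e,Q)|\le\frac1{4n}\qquad\text{whenever }0\le g\le e\le1. \tag{13}$$

For sharpness, take $q=(1-\theta,\theta)$ with $\theta\sim\operatorname{Beta}(b,n-b)$, and take $e=(b/n,1)$ and $g=(0,1)$. Then

$$n\operatorname{Cov}(q\cdot e,Q)=\Big(1-\frac bn\Big)\operatorname{Cov}\Big(n\theta,\ \frac{n\theta}{n\theta+b(1-\theta)}\Big).$$

As $n\to\infty$, the variable $n\theta$ has bounded second moments and converges in law to a Gamma variable $G$ of shape $b$. The right side tends to

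$$\operatorname{Cov}\Big(G,\frac G{G+b}\Big)=E\frac{bG}{(G+b)^2}.$$

This tends to $1/4$ as $b\to\infty$, because $G/b\to1$ in probability.

**Part (iii).** Replace the unknown rows by their means one at a time. Given the other rows, (7) and (11) show that one replacement changes the expected success probability by at most

$$\frac{|\operatorname{Cov}(q\cdot e,Q)|}{p\cdot e}.$$

There is no change if $e=0$. Otherwise the ratio is unaffected by scaling $g$ and $e$ together, so we may assume $\max_je_j=1$. Then $p\cdot e\ge\min_j\alpha_j/n$, and (13) bounds the change by $1/(4\min_j\alpha_j)$. Summing over the rows completes the proof. ∎
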